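# The Limits of Differential Verification: Tight Bounds for Convex Abstract Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential verification proves that two similar ReLU neural networks (NNs) agree by bounding their difference. Teuber, Kern, Janzen and Beckert observed that it does not help with Top-1 equivalence, but does help once the reference NN is required to be confident. We determine the worst-case cost of the best convex abstract domain for this task, measured by the number of convex input cells analyzed.

We fix the input dimension $d$, the number $L$ of hidden layers and the number of classes. The NNs have norm-bounded layers, width $n$ and weight distance $\eta$. The property has a small confidence margin $t$ and holds with constant-factor slack. Analyzing the NNs separately takes $\Theta(\min\{n^L,t^{-1/2}\}^d)$ cells. A joint analysis takes one cell if $t\ge C\eta$. If $t\le c\eta$ and there are three or more classes, it saves only a constant factor, even for Top-1 equivalent NNs that differ in a single bias. For two classes it *saves one layer*: one factor $n$ is replaced by $\min\{n,\eta/t\}$. Differential Zonotopes on oblique cells attain these bounds, with the help of exact output ranges in the two-class case.

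## 1 Introduction

When an NN $f_1$ is replaced by a pruned or retrained NN $f_2$, one would like to prove that the classification is unchanged. This property is called Top-1 equivalence [8]. Differential verification [15,16] exploits the similarity of the weights by propagating bounds on $f_1-f_2$.

Teuber et al. [19] introduced Differential Zonotopes for this purpose and found that they do not speed up Top-1 verification. They argue informally that no other abstract domain would. They therefore propose $\delta$-Top-1 equivalence, which demands agreement only where $f_1$ has confidence at least $\delta$. For this property they measure large speedups, and they conjecture a "sweet spot" for $\delta$ at which the speedup peaks. This leaves open how much a better domain, or a better way of splitting the input space, could achieve.

*Contribution.* We answer this question for convex domains in the worst case. Our asymptotic bounds concern normalized NNs of fixed input dimension, depth and number of classes, and properties that hold with slack (Definition 1).

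- **(C1)** We determine, up to constant factors, how many convex cells the best separate and the best joint analysis need. For the joint analysis we exclude only a constant-factor window around $t=\eta$. Two classes and three classes turn out to behave differently (Theorem 1).
- **(C2)** We construct arbitrarily close Top-1 equivalent NNs of width $n$ on which *every* convex domain needs $\Omega(n^{dL})$ cells, even with neuron splitting. This matches the enumeration of all linear regions and proves a worst-case version of the claim in [19]. We also show that the claim fails for some individual pairs.
- **(C3)** We prove that the ratio of the two worst-case costs has a sweet spot at $t=\Theta(\eta)$, and we exhibit a sweet spot on a fixed pair (Corollary 1).
- **(C4)** We show that axis-aligned splitting, as used in [19], is a bottleneck that no convex domain removes. For $d\ge3$ and $0<t\le c\eta$ it costs $\Theta(t^{-(d-1)})$ cells, whereas $\mathcal O(t^{-d/2})$ oblique cells suffice (Theorem 3).

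*Related Work.* Top-1 equivalence is coNP-complete [19] and can be decided by enumerating linear regions [20]. Froese et al. [5] show that such enumeration is essentially optimal for verifying a single NN, assuming the Exponential Time Hypothesis. Our lower bounds concern a restricted class of verifiers, but they are unconditional, have exact exponents, and account for weight distance and confidence. Differential and relational reasoning has recently been extended to global robustness [1,6].

Barriers for convex relaxations are known for single neurons [17] and for groups of neurons and layers [10]. The latter work also compares partition sizes. These barriers disappear if the convex hull of the whole input-output relation is available. Ours hold even then.

We use several known ideas. The hard pairs fold the input space as in [14], and the counting argument resembles hiding sets [7] and the midpoint lemma [9]. The exponent $d/2$ comes from Dudley's approximation of convex bodies [4], which we combine with Minty's parametrization [13] and the decomposition of NNs into differences of convex functions [21]. The two-class upper bound uses cuttings [2,11]. Theorem 3 is related to the cluster problem of global optimization [3].

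*Overview.* Section 2 fixes notation and Section 3 states the main theorem. Sections 4 and 5 present the lower and upper bounds. Section 6 draws the consequences for the observations of [19]. All proofs are in Appendix A.

## 2 Background

We write $\sigma(x)=\max(0,x)$. An NN has $L\ge1$ hidden ReLU layers of width at most $n$, followed by an affine layer that outputs $O\ge2$ logits. Its input region is $X=[0,1]^d$. Constants, including those hidden in $\mathcal O,\Omega,\Theta$, depend only on $d,L,O$.

An NN is *normalized* if the weights and bias of every neuron, including the outputs, satisfy $\|\mathbf w\|_1+|b|\le1$. Two NNs of the same architecture are *$\eta$-close* if corresponding neurons satisfy $\|\mathbf w_1-\mathbf w_2\|_1+|b_1-b_2|\le\eta$.

If every neuron satisfies $\|\mathbf w\|_1+|b|\le\Lambda$ with $\Lambda\ge1$, we normalize by dividing all weights by $\Lambda$ and the biases of layer $l$ by $\Lambda^l$. This divides the logits by $\Lambda^{L+1}$, preserves all neuron phases and does not increase the weight distance.

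*Zonotopes.* An Affine Form $z=\mathbf g\boldsymbol\epsilon+z_0$, with $\boldsymbol\epsilon\in[-1,1]^p$, has bounds $\underline z=z_0-\|\mathbf g\|_1$ and $\overline z=z_0+\|\mathbf g\|_1$. Its *width* is $\overline z-\underline z$ and its *norm* is $\|z\|=|z_0|+\|\mathbf g\|_1$. We call $z$ positive if $\underline z\ge0$, negative if $\overline z\le0$, and unstable otherwise. Thus a bound equal to zero counts as stable.

Affine layers are applied exactly. The ReLU transformer [18] uses a fresh generator $\epsilon$:
$$\mathcal T(z)=\lambda z+\mu+\mu\epsilon,\qquad \lambda=\frac{\sigma(\overline z)}{\sigma(\overline z)+\sigma(-\underline z)},\qquad \mu=\tfrac12\lambda\,\sigma(-\underline z),$$
with $\lambda=0$ for $z=0$.

The *naive* analysis propagates an input parallelotope through both NNs and obtains Zonotopes $\mathcal Z',\mathcal Z''$ that share only the input generators. The *Differential Zonotope* $\mathcal Z^\Delta$ of [19] starts at $0$. An affine layer maps it to $W_1\mathcal Z^\Delta+(W_1-W_2)\mathcal Z''+\mathbf b_1-\mathbf b_2$. At a ReLU with input forms $z',z'',z^\Delta$, the new differential form is:

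- $\mathcal T(z')-\mathcal T(z'')$ if $z'$ or $z''$ is negative;
- $z^\Delta+\mathcal T(-z')-\mathcal T(-z'')$ if neither is negative and at least one is positive;
- a form of norm at most $2\|z^\Delta\|$ if both are unstable.

The analysis is sound, and its final linear programs impose $\mathcal Z'=\mathcal Z''+\mathcal Z^\Delta$ [19].

*Confidence-Based Equivalence.* Let $\operatorname{lead}_k(\mathbf y)=y_k-\max_{j\ne k}y_j$. For a *margin* $t\ge0$, the linear programs of [19] exclude the output pairs in
$$V_t=\{(\mathbf y,\mathbf z)\mid \operatorname{lead}_k(\mathbf y)\ge t\text{ and }\operatorname{lead}_k(\mathbf z)<0\text{ for some }k\}.$$
Avoiding $V_0$ is Top-1 equivalence. Avoiding $V_t$ for $t=\ln\frac{\delta}{1-\delta}$ implies $\delta$-Top-1 equivalence, and is equivalent to it for two classes. Normalization divides $t$ by $\Lambda^{L+1}$.

**Definition 1 (Robust and Faithful Pairs).** A pair $f_1,f_2$ is *$t$-robust* if, for all $\mathbf x\in X$ and all $k$,
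$$\operatorname{lead}_k(f_1(\mathbf x))\ge t/2\quad\Longrightarrow\quad\operatorname{lead}_k(f_2(\mathbf x))\ge t/8 .$$
It is *faithful* if it is $t$-robust for every $t\ge0$.

Being $0$-robust is the same as being Top-1 equivalent. Our upper bounds assume $t$-robustness, and our lower bounds use faithful pairs.

## 3 The Cost of Equivalence Verification

We consider verifiers that cover $X$ by cells. On each cell they compute a convex superset of the reachable output pairs and check that it avoids $V_t$. For a cell $K$, the smallest such set is
$$\operatorname{Joint}(K)=\operatorname{conv}\{(f_1(\mathbf x),f_2(\mathbf x))\mid\mathbf x\in K\}.$$
A verifier that relaxes each NN on its own and couples them only through the input can at best obtain
$$\operatorname{Sep}(K)=\{(\mathbf y,\mathbf z)\mid\exists\mathbf x:\ (\mathbf x,\mathbf y)\in\operatorname{conv}\operatorname{graph}(f_1|_K),\ (\mathbf x,\mathbf z)\in\operatorname{conv}\operatorname{graph}(f_2|_K)\}.$$

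**Definition 2 (Cell Complexity).** The *joint cost* of a pair at margin $t$ is the least number of convex cells $K\subseteq X$ that cover $X$ and satisfy $\operatorname{Joint}(K)\cap V_t=\emptyset$. The *separate cost* uses $\operatorname{Sep}(K)$ instead. We write $N_\Delta$ and $N_{\rm sep}$ for the largest joint and separate cost of a normalized, $\eta$-close, $t$-robust pair of width at most $n$.

The joint cost never exceeds the separate cost. It is a lower bound for every convex domain and every input-splitting heuristic. To model neuron splitting we also consider *split cells*: convex sets intersected with sign conditions on the pre-activations of hidden neurons of either NN.

**Theorem 1 (Tight Cell Complexity).** There are constants $c,C>0$ such that the following holds for $n\ge14d$, $0<\eta\le1$ and $0\le t\le c$. Put $\Gamma=\min\{n^L,t^{-1/2}\}$, where $1/0=\infty$.

1. $N_{\rm sep}=\Theta(\Gamma^d)$.
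2. If $t\ge C\eta$, then $N_\Delta=1$.
3. If $t\le c\eta$ and $O\ge3$, then $N_\Delta=\Theta(\Gamma^d)$.
4. If $t\le c\eta$ and $O=2$, then $N_\Delta=\Theta(\min\{\Gamma,\ n^{L-1}\eta/t\}^d)$.

The lower bounds are attained by faithful pairs. Those in 1 and 3 also hold for split cells. The one in 4 holds for split cells with $(\eta/t)^L$ in place of $n^{L-1}\eta/t$.

On suitable parallelotopes, the naive analysis attains the upper bounds in 1 and 3. Differential Zonotopes attain 2, and they attain 4 when they are also given the exact range of each NN's logit difference on each cell.

## 4 Lower Bounds for Convex Abstract Domains

We construct many inputs that $f_1$ classifies confidently, no two of which can share a cell.

*Folding.* Let $m_1,\dots,m_L\ge2$ be even and put
$$M=\prod_l m_l,\qquad P_0=2,\qquad P_l=\frac{P_{l-1}}{2m_l},\qquad R=P_L^2=4^{1-L}M^{-2}.$$
Choose $\tau_1,\dots,\tau_L\in[0,R]$. For $u\in[0,m_lP_l]$ define
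$$\begin{aligned}
\rho_l(u)&=\operatorname{dist}(u,P_l\mathbb Z), &\gamma_l(u)&=\operatorname{dist}\big(u,[P_l,\tfrac32P_l]+2P_l\mathbb Z\big),\\
w_l(u)&=\sigma\big(2R-4R\gamma_l(u)/P_l\big), &\beta_l(u)&=\sigma\big(\tau_l-4P_l\gamma_l(u)\big).
\end{aligned}$$
Each input coordinate is folded by $u_{1,j}=x_j$ and $u_{l+1,j}=\rho_l(u_{l,j})$. We set
$$s(\mathbf x)=R-\sum_{l,j}w_l(u_{l,j}),\qquad B(\mathbf x)=\sum_{l,j}\beta_l(u_{l,j}).$$
The sign of $s$ will determine the class. The term $B$ is a perturbation that vanishes wherever $s\ge0$.

**Lemma 1 (Realization).** On $X$ we have $0\le R-s\le2dLR$ and $0\le B\le\sigma(-s)$. The functions $s,B$ are the outputs of an NN with the following properties.

1. Hidden layer $l$ has at most $7dm_l$ neurons, and every neuron satisfies $\|\mathbf w\|_1+|b|\le8d+3$.
2. Every hidden pre-activation is either positive on $X$ or an affine function of a single $u_{l,j}$.
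3. Replacing $\tau_l$ by $0$ changes only biases in layer $l$, each by at most $m_l\tau_l/4$.

*Even Points.* A *grid point* has coordinates $x_j=\sum_l a_{l,j}P_l$ with digits $a_{l,j}\in\{0,\dots,m_l-1\}$. It is *even* if all its digits are even.

**Lemma 2 (Separation).** There are $(M/2^L)^d$ even points, and $(s,B)=(R,0)$ at each of them. Let $K$ contain two even points. Suppose that $K$ is convex and $\tau_L=\tau$, or that $K$ is a split cell and all $\tau_l=\tau$. Then the segment between the two points contains a point $\mathbf c\in K$ with $s(\mathbf c)\le-R$ and $B(\mathbf c)\ge\tau$.

The next theorem is stated before normalization and hides no constants.

**Theorem 2 (Hard Pairs).** Let $0<\tau\le R$ and $0<\theta\le1$. Each pair below is faithful, and the stated cost is at least $(M/2^L)^d$.

- **(a)** The pair $f_1=f_2=(s,0,\dots,0)$, for the separate cost at $t\le R$.
- **(b)** For $O\ge3$ and all $\tau_l=R$, the pair $f_1=(s,0,v,\dots,v)$, $f_2=f_1+\theta\mathbf e_3$ with $v=s/2+B/4-\theta$, for the joint cost at $t<\min\{\theta,R/(4dL+1)\}$.
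- **(c)** For $O=2$ and $\tau_L=\tau$, the pair $f_1=(s+B/2,0)$, $f_2=(s,0)$, for the joint cost at $t<\tau/(4dL)$. Here $f_2$ is the NN $f_1$ with all $\tau_l$ replaced by $0$.

Split cells may be allowed in (a) and (b), and also in (c) if all $\tau_l=\tau$.

*Proof Sketch.* A cell with two even points contains the point $\mathbf c$ of Lemma 2. The true outputs move from an even point to $\mathbf c$ along a bent path that avoids $V_t$. The convex hull contains the chord of this path, and the chord meets $V_t$. ∎

With all $m_l=4$, NNs with $\mathcal O(dL)$ neurons already need $2^{dL}$ cells. For $\theta\le R/(4dL+1)$, pair (b) has a sharp threshold. Its NNs differ by $\theta$ in one bias, and $\mathcal Z^\Delta$ is the constant $-\theta\mathbf e_3$. So one pass succeeds for every $t\ge\theta$, while for every $t<\theta$ all convex domains need $(M/2^L)^d$ cells.

## 5 Upper Bounds via Zonotopes

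In this section $f_1,f_2$ are normalized and $\eta$-close, and all parallelotopes lie in $X$. We first bound the Differential Zonotope without any splitting.

**Lemma 3 (Small Differences).** On every input parallelotope, all forms of $\mathcal Z^\Delta$ in all layers have norm $\mathcal O(\eta)$.

The next two lemmas give the two terms of $\Gamma$. Neither uses closeness, and the first is standard.

**Lemma 4 (Linear Regions).** For $0\le l\le L$, the region $X$ is a union of $\mathcal O(n^{dl})$ simplices on each of which the first $l$ hidden layers of both NNs have fixed phases. On a parallelotope inside such a simplex, all forms in these layers are stable and exact.

**Lemma 5 (Width-Independent Cover).** For $0<\varepsilon\le1$, the region $X$ is a union of $\mathcal O(\varepsilon^{-d/2})$ parallelotopes with the following property. In every output form of $\mathcal Z'$ and $\mathcal Z''$, the coefficients of the generators added by ReLUs have $\ell_1$-norm at most $\varepsilon$.

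Closeness pays off in the last hidden layer. There an unstable neuron contributes an error of order $\eta$ times its outgoing weight, so it suffices to stabilize most of that weight.

**Lemma 6 (Saving One Layer).** For every integer $r\ge1$, the region $X$ is a union of $\mathcal O((n^{L-1}r)^d)$ parallelotopes on which every output form of $\mathcal Z^\Delta$ has width $\mathcal O(\eta/r)$.

For two classes a nearly constant difference suffices, because the logit difference of $f_1$ ranges over an interval. For three classes the logits of $f_1$ can form a non-convex set, and pair (b) shows that even an exactly constant difference does not suffice.

## 6 Consequences for Classification NNs

*Top-1 Equivalence.* At $t=0$, Theorem 1 gives $N_\Delta=\Theta(N_{\rm sep})=\Theta(n^{dL})$ for every $\eta>0$. For two classes we can also describe exactly when a cell that crosses the decision boundary can be certified.

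**Proposition 1 (Proportional Logits).** Let $O=2$, and let $g_i=f_{i,1}-f_{i,2}$. Suppose $g_1$ takes positive and negative values on $K$. Then $\operatorname{Joint}(K)$ avoids $V_0$ if and only if $g_2=\lambda g_1$ on $K$ for some $\lambda\ge0$. Moreover, for $f_1=(s,0)$ and $f_2=f_1/2$, Differential Zonotopes prove Top-1 equivalence in one pass, while the separate cost is at least $(M/2^L)^d$.

In this example $f_1-f_2$ takes both signs. The limitation described in [19] therefore holds in the worst case, but not for every pair.

*The Sweet Spot.* Theorem 1 also locates the margin at which joint reasoning gains most.

**Corollary 1 (Sweet Spot).**

1. For $n\ge14d$ and $\eta\le c/C$, the ratio $N_{\rm sep}/N_\Delta$ is $\Theta(1)$ at $t=0$ and at $t=c$. Its supremum over $[0,c]$ is $\Theta(\min\{n^L,\eta^{-1/2}\}^d)$, and it has this order at $t=C\eta$.
2. For the fixed pair (c) with all $m_l=m$ and all $\tau_l=\tau$, the ratio of separate to joint cost is $\Theta(1)$ for $t<\tau/(4dL)$, is $\Theta(m^{dL})$ for $dL\tau/2\le t\le R$, and is $1$ for $t\ge2dLR$.

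Scaling the logits of this pair moves its whole window below or above $\delta=0.9$. The range $(0.5,0.9]$ conjectured in [19] may hold for their benchmarks, but it is not universal.

*Input Space Refinement.* The covers of Section 5 are oblique, and this is necessary.

**Theorem 3 (Axis-Aligned Cells).** Restrict cells to axis-aligned boxes, and let $n\ge3$ and $0<\eta\le1$. For $d\ge3$ and $0<t\le c\eta$, both $N_\Delta$ and $N_{\rm sep}$ are $\Theta(t^{-(d-1)})$. For $d\ge2$ and $t=0$, there is a faithful $\eta$-close pair for which no finite cover by boxes suffices.

*Limitations.* We count cells rather than running time, and our constants grow with $d$ and $L$. The results are worst-case statements and do not predict the behavior of trained NNs. The lower bounds do not apply to verifiers that impose the class constraint before taking convex hulls. For two classes, $L\ge2$ and $t>0$, our bounds for split cells do not match in general.

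## 7 Conclusion

We determined the worst-case number of convex cells needed to verify confidence-based equivalence with a convex domain. When the margin is well above the weight distance, Differential Zonotopes need no splitting. When it is well below, no convex domain saves more than one layer, and with three or more classes none saves more than a constant factor. In this model, the larger room for improvement lies in the shape of the cells.

*Future Work.* It remains open to determine the two-class cost under neuron splitting, and to turn the cover of Lemma 5 into a practical refinement heuristic.

## A Proofs

### A.1 Proofs for the Lower Bounds

**Proof of Lemma 1.** The first inequality follows from $0\le w_l\le2R$. Since $\tau_l\le R\le P_l^2$, we have
$$\beta_l\le\sigma(R-4R\gamma_l/P_l)=\sigma(w_l-R).$$
Nonnegative numbers $w_i$ satisfy $\sum_i\sigma(w_i-R)\le\sigma(\sum_iw_i-R)$. Hence $B\le\sigma(-s)$.

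Fix a layer and write $m=m_l$, $P=P_l$. For $u\in[0,mP]$ and $0\le h\le P/2$,
$$\rho_l(u)=\sigma(u)+2\sum_{i=1}^{2m-1}(-1)^i\sigma(u-iP/2),$$
$$\sigma(h-\gamma_l(u))=\sum_{\substack{0<a<m\\ a\text{ odd}}}\Big[\sigma(u-aP+h)-\sigma(u-aP)-\sigma(u-aP-\tfrac P2)+\sigma(u-aP-\tfrac P2-h)\Big].$$
The function $w_l$ is $4R/P$ times the second expression with $h=P/2$. The function $\beta_l$ is $4P$ times it with $h=\tau_l/(4P)$.

Put $\alpha_l=m_lP_l\le1$. For each coordinate $j$ and each of these $6m$ terms $\sigma(u-b)$, layer $l$ gets the neuron $\sigma(\alpha_lu_{l,j}-\alpha_lb)$. Its bias has absolute value at most $1$. As linear combinations of these neurons,

- $\alpha_{l+1}u_{l+1,j}$ has coefficient norm at most $4m\,\alpha_{l+1}/\alpha_l=2$;
- $w_l(u_{l,j})$ has coefficient norm $(4R/P)\cdot2m/\alpha_l=8R/P^2\le8$;
- $\beta_l(u_{l,j})$ has coefficient norm $4P\cdot2m/\alpha_l=8$.

Each layer $l\ge2$ gets two more neurons, holding $1+\sum_{i<l,\,j}w_i(u_{i,j})$ and $1+\sum_{i<l,\,j}\beta_i(u_{i,j})$. Both are always positive. The outputs $s$ and $B$ are affine in the last hidden layer, with norm at most $8d+3$. As $6dm+2\le7dm$, this proves 1 and 2. Finally, $\tau_l$ enters only through the bias shifts $\pm\alpha_l\tau_l/(4P_l)=\pm m_l\tau_l/4$, which proves 3. ∎

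**Proof of Lemma 2.** At a grid point, downward induction gives $\sum_{i>l}a_{i,j}P_i\le P_l/2$. In particular the point lies in $X$ and determines its digits. Upward induction then gives
$$u_{l,j}=\sum_{i\ge l}a_{i,j}P_i\in\big[a_{l,j}P_l,\ (a_{l,j}+\tfrac12)P_l\big].\tag{1}$$
If $a_{l,j}$ is even, then $\gamma_l\ge P_l/2$ and $w_l=\beta_l=0$. If it is odd, then $\gamma_l=0$, $w_l=2R$ and $\beta_l=\tau_l$. This proves the first claim. It remains to find $\mathbf c\in K$ between two even points $\mathbf a\ne\mathbf b$ such that some coordinate of $\mathbf c$ has an odd digit in a layer with $\tau_l=\tau$.

Let $K$ be convex. We may assume $a_j<b_j$ for some coordinate $j$. Both are multiples of $P_L$, so the segment contains a point with $c_j=a_j+P_L$. This coordinate has an odd last digit.

Let $K$ be a split cell. Let $2^q$ be the largest power of two dividing all digit differences $b_{l,j}-a_{l,j}$, and put $\mathbf c=\mathbf a+2^{-q}(\mathbf b-\mathbf a)$. This is the grid point with digits $a_{l,j}+2^{-q}(b_{l,j}-a_{l,j})$, at least one of which is odd. By (1), each $u_{l,j}(\mathbf c)$ lies between $u_{l,j}(\mathbf a)$ and $u_{l,j}(\mathbf b)$. The $u_{l,j}$ do not depend on the $\tau_l$. So by Lemma 1(2), every sign condition of either NN that holds at $\mathbf a$ and $\mathbf b$ holds at $\mathbf c$. Hence $\mathbf c\in K$. ∎

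**Proof of Theorem 2.** We check faithfulness and show that a cell $K$ containing two even points $\mathbf a,\mathbf b$ fails. Take $\mathbf c$ from Lemma 2; in (a) we may take all $\tau_l=R$. The convex hull of the values of $(s,B)$ on $K$ contains the chord
$$(s,B)=\big(R-\xi(R-s(\mathbf c)),\ \xi B(\mathbf c)\big),\qquad 0\le\xi\le1.$$
In (b) and (c) both outputs are affine in $(s,B)$, so every point of the chord gives a point $(\mathbf y,\mathbf z)\in\operatorname{Joint}(K)$.

*(a)* Faithfulness is trivial. Since $f_1(\mathbf a)=f_1(\mathbf b)$, the point $(\mathbf c,f_1(\mathbf a))$ lies in the convex hull of the graph of $f_1|_K$. Thus $(f_1(\mathbf a),f_2(\mathbf c))\in\operatorname{Sep}(K)$. Its leads for class 1 are $R\ge t$ and $s(\mathbf c)<0$.

*(b)* If $s\ge0$, then $B=0$, $\operatorname{lead}_1(f_1)\le s$ and $\operatorname{lead}_1(f_2)=s/2$. If $s\le0$, then $v+\theta\le s/4$, so $\operatorname{lead}_2(f_1)\le-s$ and $\operatorname{lead}_2(f_2)\ge-s/4$. In all other cases the lead in $f_1$ is negative. So the pair is faithful.

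Along the chord, $s-B/2$ decreases from $R$ to a negative value. Where it vanishes,
$$s=s^*=\frac{R\,B(\mathbf c)}{2(R-s(\mathbf c))+B(\mathbf c)}\ge\frac R{4dL+1},$$
because $B(\mathbf c)\ge R$ and $R-s(\mathbf c)\le2dLR$. At this point $\operatorname{lead}_1(\mathbf y)=\min\{s^*,\theta\}>t$. Slightly further along the chord this lead still exceeds $t$, while $z_1-z_3=(s-B/2)/2<0$.

*(c)* If $s\ge0$, the outputs coincide. If $s<0$, then $s\le s+B/2\le s/2<0$. So the pair is faithful. The chord crosses $s=0$ at some $\xi<1$, and there
$$B=\frac{R\,B(\mathbf c)}{R-s(\mathbf c)}\ge\frac{\tau}{2dL}>2t.$$
Slightly further along the chord we have $s+B/2>t$ and $s<0$. ∎

### A.2 Proofs for the Upper Bounds

Sets with empty interior can be dropped from any finite closed cover of $X$, so we keep only full-dimensional pieces. We use three facts.

- **(F1)** A simplex cut by $m\ge1$ hyperplanes can be triangulated into $\mathcal O(m^d)$ simplices whose interiors meet none of them [12, Ch. 6].
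- **(F2)** Given finitely many hyperplanes with nonnegative weights of sum $W$, and $r\ge1$, one can cover $\mathbb R^d$ by $\mathcal O(r^d)$ possibly unbounded simplices such that the hyperplanes meeting the interior of any one have total weight at most $W/r$ [2,11].
- **(F3)** A polytope with $\mathcal O(1)$ facets is a union of $\mathcal O(1)$ parallelotopes.

For (F3), triangulate the polytope. Every point of a simplex has a barycentric coordinate of at least $1/(d+1)$. In the other $d$ barycentric coordinates, it lies in a grid cube of side $1/(d(d+1))$ that is contained in the simplex. There are $\mathcal O(1)$ such cubes.

For a hidden neuron $i$, let $p_i$ be the sum, over all paths from $i$ to an output, of the product of the absolute weights on the path. By normalization, the $p_i$ of one layer sum to at most $O$.

**Proof of Lemma 3.** For unstable $z$, the form $\mathcal T(z)$ has bounds $[\lambda\underline z,\overline z]$ with $|\lambda\underline z|\le\overline z$. Hence for every $z$,
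$$\|\mathcal T(z)\|\le\sigma(\overline z),\tag{2}$$
and $\mathcal T$ does not increase widths. In particular all forms of $\mathcal Z',\mathcal Z''$ have norm at most $1$.

We first show that corresponding forms $z',z''$ have nearly the same bounds. For this comparison only, identify the fresh generators of corresponding neurons, and let $e=\|z'-z''\|$. The bounds of $z'$ and $z''$ differ by at most $e$. An affine layer increases the largest $e$ by at most $\eta$.

At a ReLU, put $D=\sigma(\overline{z'})+\sigma(-\underline{z'})\ge\|z'\|$. Then
$$|\lambda'-\lambda''|\,D=\big|(1-\lambda'')\sigma(\overline{z'})-\lambda''\sigma(-\underline{z'})\big|\le e,$$
because the middle expression vanishes when $z'$ is replaced by $z''$. It follows that $\|\lambda'z'-\lambda''z''\|\le2e$ and $2|\mu'-\mu''|\le2e$. So a ReLU multiplies $e$ by at most $4$, and $e=\mathcal O(\eta)$ in all layers.

Now consider $\mathcal Z^\Delta$. An affine layer increases the largest norm by at most $\eta$. If $z''$ is negative, then $\overline{z'}\le e$, and the new form has norm at most $e$ by (2). If $z''$ is positive and $z'$ is not negative, then $-z'$ has upper bound at most $e$, and the new norm is at most $\|z^\Delta\|+e$. The cases with $z'$ and $z''$ exchanged are symmetric. If both are unstable, the norm at most doubles. ∎

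**Proof of Lemma 4.** Start from a triangulation of $X$. On a simplex where the first $l-1$ layers have fixed phases, the at most $2n$ pre-activations of layer $l$ are affine. Apply (F1) to their zero sets. The bounds of an exact form on a parallelotope are exact, so by induction all forms are stable and exact. ∎

**Proof of Lemma 5.**

*Step 1: A convex potential.* The output $h_i$ of every hidden neuron is a difference $U_i-V_i$ of convex 1-Lipschitz functions on $\mathbb R^d$. Indeed, this holds for the inputs. It is preserved by affine maps with $\|\mathbf w\|_1\le1$, after sorting the weights by sign. It is preserved by ReLU because $\sigma(U-V)=\max(U,V)-V$. Put
$$\Phi=\sum_ip_i(U_i+V_i),$$
summing over the hidden neurons of both NNs. This function is convex and $G$-Lipschitz with $G=4LO$.

For a polytope $S$ with vertices $\mathbf v_r$ and vertex average $\bar{\mathbf v}$, define
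$$\operatorname{gap}_S(\varphi)=\sum_r\big(\varphi(\mathbf v_r)-\varphi(\bar{\mathbf v})\big).$$
This is linear in $\varphi$ and vanishes on affine functions. If $\varphi$ is convex and the affine function $\ell$ supports it at $\bar{\mathbf v}$, then $0\le\varphi-\ell\le\operatorname{gap}_S(\varphi)$ on $S$. So on $S$ each $h_i$ is within $a_i=\operatorname{gap}_S(U_i+V_i)$ of an affine function, and $\sum_ip_ia_i=\operatorname{gap}_S(\Phi)$.

*Step 2: The potential bounds the Zonotope error.* Let $Q\subseteq S$ be an input parallelotope. The *error* of a form is the $\ell_1$-norm of its coefficients on ReLU generators. Suppose the pre-activation form $z$ of neuron $i$ consists of an affine function $\ell(\mathbf x)$ and an error $e$. By soundness, $\sigma(\ell)$ is within $e$ of $h_i$ on $Q$, and thus within $e+a_i$ of an affine function.

Put $b=\min\{\max_Q\ell,\,-\min_Q\ell\}$. If $b>0$, then $Q$ contains points with $\ell=b$ and $\ell=-b$. The second difference of $\sigma(\ell)$ over these points and their midpoint equals $b$. Hence $b\le4(e+a_i)$ in all cases. For unstable $z$,
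$$\mu\le\tfrac12\min\{\overline z,-\underline z\}=\tfrac12(b+e).$$
So the error after the ReLU is at most $e+\mu\le4(e+a_i)$. Affine layers combine errors with the absolute values of their weights. Therefore every output form satisfies
$$\text{error}\le4^L\operatorname{gap}_S(\Phi).\tag{3}$$

*Step 3: A cover with small gaps.* Let $\pi(\mathbf y)$ minimize $\Phi(\mathbf x)+\frac12\|\mathbf x-\mathbf y\|_2^2$ over $\mathbb R^d$. Then $q(\mathbf y)=\mathbf y-\pi(\mathbf y)$ is a subgradient of $\Phi$ at $\pi(\mathbf y)$, so $\|q(\mathbf y)\|_2\le G$.

For $0<h\le1$, triangulate the grid $h\mathbb Z^d$ by subdividing its cubes. For a grid simplex with vertices $\mathbf y_0,\dots,\mathbf y_d$, write $\pi_r=\pi(\mathbf y_r)$ and $q_r=q(\mathbf y_r)$, and let $S=\operatorname{conv}\{\pi_0,\dots,\pi_d\}$. The affine function $\ell(\mathbf x)=\Phi(\pi_0)+\langle q_0,\mathbf x-\pi_0\rangle$ lies below $\Phi$, and
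$$(\Phi-\ell)(\pi_r)\le\langle q_r-q_0,\pi_r-\pi_0\rangle\le\tfrac14\|\mathbf y_r-\mathbf y_0\|_2^2\le dh^2/4.$$
Hence $\operatorname{gap}_S(\Phi)=\operatorname{gap}_S(\Phi-\ell)\le d^2h^2/4$.

Let $\tilde q$ be the piecewise linear interpolant of $q$ on the triangulation. For $\mathbf x\in X$, the continuous map $\mathbf y\mapsto\mathbf x+\tilde q(\mathbf y)$ sends the ball of radius $G$ around $\mathbf x$ into itself. By Brouwer's theorem it has a fixed point $\mathbf y$. Then $\mathbf x=\mathbf y-\tilde q(\mathbf y)$ is a convex combination of the $\pi_r$ of a grid simplex containing $\mathbf y$.

Only $\mathcal O(h^{-d})$ grid simplices come within distance $G$ of $X$, so that many sets $S$ cover $X$. Choose $h=2^{1-L}\sqrt\varepsilon/d$, apply (F3) to each $S\cap X$, and use (3). ∎

**Proof of Lemma 6.** Fix a simplex $S$ from Lemma 4 with $l=L-1$. On $S$, the pre-activations $z_i',z_i''$ of the last hidden layer are affine. Their difference $\Delta_i=z_i'-z_i''$ satisfies $|\Delta_i|\le H:=L\eta$, since activations are at most $1$ and each layer adds at most $\eta$. With the $p_i$ of $f_1$, take the following weighted hyperplanes, omitting those defined by constant functions:

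- $z_i'=0$ and $z_i''=0$, each with weight $p_i$;
- $z_i'=aH/r$ and $\Delta_i=aH/r$ for integers $|a|\le r$, each with weight $p_i/r$;
- $x_j=a/r$ for integers $0\le a\le r$, each with weight $1/r$.

The total weight is $\mathcal O(1)$. By (F2) and (F3), $S$ is a union of $\mathcal O(r^d)$ parallelotopes $Q$ whose interiors are crossed by weight $\mathcal O(1/r)$. Fix one.

The indices $i$ for which $z_i'$ or $z_i''$ is unstable have $\sum p_i=\mathcal O(1/r)$. By Lemma 3 they contribute width $\mathcal O(\eta/r)$ to the term $W_1\mathcal Z^\Delta$ of the output layer.

For every other $i$, the differential form is exactly
$$\sigma(z_i')-\sigma(z_i'')=\sigma(\zeta_i)-\sigma(\zeta_i-\Delta_i),$$
where $\zeta_i$ is $z_i'$ clipped to $[-H,H]$. Suppose $k_i$ hyperplanes of the second kind with index $i$ cross the interior of $Q$. Then $\zeta_i$ and $\Delta_i$ each vary by at most $(k_i+1)H/r$ on $Q$. Since $\sum_ip_ik_i=\mathcal O(1)$, these indices also contribute width $\mathcal O(\eta/r)$.

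Finally, only $\mathcal O(1)$ hyperplanes of the third kind cross $Q$, so $Q$ has diameter $\mathcal O(1/r)$. Each $z_i''$ is exact and 1-Lipschitz, so $\mathcal T(z_i'')$ has width $\mathcal O(1/r)$. Thus the term $(W_1-W_2)\mathcal Z''$ has width $\mathcal O(\eta/r)$ as well. ∎

### A.3 Proof of Theorem 1

*Upper bounds in 1 and 3.* The output set of the naive analysis on $Q$ contains $\operatorname{Sep}(Q)$. By Lemma 4 and (F3), the analysis is exact on a cover of size $\mathcal O(n^{dL})$, and a $t$-robust pair has no true violation.

For $t>0$, take the cover of Lemma 5 with $\varepsilon=t/32$. Every abstract output pair $(\mathbf y,\mathbf z)$ is coordinatewise within $2\varepsilon$ of some $(f_1(\mathbf x),f_2(\mathbf x))$, so leads differ by at most $t/8$. If $\operatorname{lead}_k(\mathbf y)\ge t$, then $\operatorname{lead}_k(f_1(\mathbf x))\ge t/2$. Hence $\operatorname{lead}_k(f_2(\mathbf x))\ge t/8$ and $\operatorname{lead}_k(\mathbf z)\ge0$. Thus $N_\Delta\le N_{\rm sep}=\mathcal O(\Gamma^d)$.

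*Statement 2.* By Lemma 3, the constraint $\mathcal Z'=\mathcal Z''+\mathcal Z^\Delta$ on the single cell $X$ forces $\|\mathbf y-\mathbf z\|_\infty\le C\eta/2$ for a suitable $C\ge1$. This excludes $V_t$ when $t\ge C\eta$.

*Upper bound in 4.* Let $t>0$, and let $g_i=f_{i,1}-f_{i,2}$. Apply Lemma 6 with $r=\mathcal O(\eta/t)$ large enough that, on each cell $Q$, $\mathcal Z^\Delta$ confines $g_1-g_2$ to an interval $[a,b]$ with $b-a\le t/2$. The set
$$\{(y,z)\mid y\in g_1(Q),\ z\in g_2(Q),\ a\le y-z\le b\}$$
is convex and contains all values of $(g_1,g_2)$ on $Q$. Take a point of it with $y\ge t$.

If $g_1\ge t/2$ on all of $Q$, then $g_2\ge0$ on $Q$ and $z\ge0$. Otherwise, by continuity, $g_1(\mathbf x)=t/2$ for some $\mathbf x\in Q$. There $g_2(\mathbf x)\ge0$, so $a\le t/2$ and $b\le t$. Hence $z\ge y-b\ge0$. The second class is symmetric.

*Lower bounds.* All neurons of the pairs in Theorem 2 have norm at most $\Lambda=16d$. We therefore apply that theorem with margin $t'=\Lambda^{L+1}t$ and normalize afterwards. We require $8dLt'\le R$, which is a bound $M\le M_0$ with $M_0=\Theta(t^{-1/2})$. The width is at most $n$ if $m_l\le q_l:=n/(7d)$.

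For statement 1 we use pair (a). For statement 3 we use pair (b) with $\theta=\eta$, where $t'<\eta$ holds if $c$ is small.

For statement 4 we use pair (c) with $\tau=8dLt'$ and $\tau_l=0$ for $l<L$. By Lemma 1(3), it is $\eta$-close if we lower $q_L$ to $\min\{q_L,4\eta/\tau\}$. For split cells we set all $\tau_l=\tau$ and lower every $q_l$ in this way. If $t=0$, we instead choose the $m_l$ first and then take $\tau>0$ small enough.

For small $c$, all $q_l\ge2$ and $M_0\ge2^L$. Start with all $m_l=2$, and increase some $m_l$ by $2$ as long as $m_l\le q_l$ and $M\le M_0$ remain true. Each step at most doubles $M$. At the end, either $M>M_0/2$ or every $m_l>q_l/2$. So
$$M\ge2^{-L}\min\Big\{M_0,\prod_lq_l\Big\}.$$
Substituting this into $(M/2^L)^d$ gives all the stated lower bounds. ∎

### A.4 Proofs for Section 6

**Proof of Proposition 1.** In the coordinates $(y,z)=(g_1,g_2)$, avoiding $V_0$ means that $y\ge0$ implies $z\ge0$ and that $y\le0$ implies $z\le0$. In particular $y=0$ implies $z=0$. So the chord between any point with $y>0$ and any point with $y<0$ passes through the origin. All points with $y\ne0$ therefore have the same ratio $z/y\ge0$. The converse is immediate.

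In the example, halve only the output layer. The hidden layers are identical, so $\mathcal Z^\Delta=0$ there. The output layer gives $\mathcal Z^\Delta=\mathcal Z''$. The constraint $\mathcal Z'=2\mathcal Z''$ then excludes $V_0$. The separate cost is bounded exactly as in Theorem 2(a). ∎

**Proof of Corollary 1.** *1.* The values at $t=0$, $t=c$ and $t=C\eta$ follow from Theorem 1. For $t\ge c\eta$, the ratio is at most $N_{\rm sep}=\mathcal O(\min\{n^L,\eta^{-1/2}\}^d)$. For $t\le c\eta$, it is $\mathcal O(\max\{1,\Gamma t/\eta\}^d)$, and $\Gamma t/\eta\le\min\{n^L,\eta^{-1/2}\}$.

*2.* Both costs are always $\mathcal O(m^{dL})$ by Lemma 4, so Theorem 2(c) settles the first range. The argument of Theorem 2(a) applies to this pair too, so its separate cost is $\Theta(m^{dL})$ for $t\le R$. Since $0\le g_1-g_2\le dL\tau/2$, its joint cost is $1$ for $t\ge dL\tau/2$. Since $|g_1|<2dLR$, both costs are $1$ in the last range. ∎

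**Proof of Theorem 3.** *Lower bound.* Put
$$u=\frac1d\sum_jx_j-\frac12,\qquad g_1=\sigma(u)-\tfrac12\sigma(-u)-\tfrac12\sigma(-u-\eta),\qquad g_2=u,$$
and $f_i=(g_i,0,-2,\dots,-2)$. The three neurons are copied through any further layers, and $f_2$ arises from $f_1$ by replacing $\eta$ with $0$. The pair is faithful as in Theorem 2(c). It is normalized with $\Lambda=2$, so we work with the margin $t'=2^{L+1}t$.

Let $4t'<h\le\eta$. At $u=h$ and $u=-h$, the values of $(g_1,g_2)$ are $(h,h)$ and $(-h/2,-h)$. Their midpoint is $(h/4,0)$, so their chord meets $V_{t'}$. A certified box therefore has $u<h$ throughout or $u>-h$ throughout.

In the first case, all its points with $u=0$ lie within $\ell_1$-distance $dh$ of its upper corner. In the second case the same holds for its lower corner. Each box thus covers $(d-1)$-volume $\mathcal O(h^{d-1})$ of $X\cap\{u=0\}$, and $\Omega(h^{-(d-1)})$ boxes are needed. For $t>0$ take $h=8t'$, which is at most $\eta$ if $c$ is small. For $t=0$ let $h\to0$.

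*Upper bound.* Starting from $X$, split every cube on which the naive analysis fails into $2^d$ equal cubes. By (3) and the argument in A.3, a cube $Q$ is split only if $\operatorname{gap}_Q(\Phi)>4^{-L}t/32$.

Consider all dyadic cubes of side $h$. The gap of each is the sum of the second differences of $\Phi$ along its main diagonals. For each diagonal direction, these diagonals lie end to end on $\mathcal O(h^{1-d})$ lines. Along one line, the increments of $\Phi$ over half-diagonals are nondecreasing and have absolute value $\mathcal O(h)$. So the second differences on that line sum to $\mathcal O(h)$.

The gaps of all cubes of side $h$ therefore sum to $\mathcal O(h^{2-d})$, and $\mathcal O(h^{2-d}/t)$ of these cubes are split. Each gap is also $\mathcal O(h)$, so splitting requires $h=\Omega(t)$. For $d\ge3$, summing over dyadic $h$ gives $\mathcal O(t^{-(d-1)})$ cubes. ∎
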